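\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}

\begin{document}

\title{Column Replacement for Sensing Matrices That Meet the Welch Bound:\\ Difference Sets of Every Limiting Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mohades and Kahaei used column replacement to build linear codes containing the all-one word, and obtained two families of sensing matrices whose coherence approaches the Welch bound. We show that column replacement can attain this bound exactly, with compression ratio arbitrarily close to any prescribed value. Let $a$ and $b$ be odd positive integers with $a+b=2^e$. For every sufficiently large $t$ such that $h=(2^t-1)/a+(2^t+1)/b$ is an integer, we construct a linear code over $\Z_h$, containing the all-one word, whose sensing matrix has size $2^t(hb-1)\times 2^{t+e}h$ and coherence equal to the Welch bound. We then prove that the limiting ratios $2^e/b$ are dense in $[1,\infty)$. The matrices are partial Fourier matrices of abelian groups. They therefore give infinitely many new parameter families of difference sets, and show that the densities of abelian difference sets are dense in $[0,1]$.
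\end{abstract}

\section{Introduction}

In compressive sensing, a sparse vector $\mathbf x$ of length $N$ is recovered from $m<N$ measurements $\mathbf y=\mathbf\Phi\mathbf x$. A deterministic matrix $\mathbf\Phi$ with unit columns $\boldsymbol\phi_1,\dots,\boldsymbol\phi_N$ is usually assessed by its coherence
\[
\mu_{\mathbf\Phi}=\max_{i\ne j}|\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle|,
\]
because its restricted isometry constant of order $k$ is at most $(k-1)\mu_{\mathbf\Phi}$. The Welch bound \cite{Welch} states that
\begin{equation}\label{eq:welch}
\mu_{\mathbf\Phi}\ge\sqrt{\frac{N-m}{m(N-1)}}.
\end{equation}
Matrices attaining equality are called equiangular tight frames (ETFs).

Amini, Montazerhodjat and Marvasti \cite{AMM} converted linear codes containing the all-one word into sensing matrices. The main theorem of Mohades and Kahaei \cite{MK} produces such codes by column replacement. For a prime $p$, it leads to matrices of sizes $p^2\times p^3$ and $p(p-1)\times p^3$, with coherences $1/p$ and $1/(p-1)$. Both families approach (\ref{eq:welch}) without attaining it, and they do so only as $N/m\to\infty$.

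A matrix obtained from a linear code in this way consists of rows of the character table of an abelian group. A set of such rows attains (\ref{eq:welch}) exactly when it is a difference set \cite{XZG}. Here an $(N,m,\lambda)$ difference set is an $m$-subset of a group of order $N$ in which each nonzero group element occurs $\lambda$ times as a difference. The closest earlier constructions are those of McFarland \cite{McF}, Spence \cite{Spence}, Davis and Jedwab \cite{DJ}, and Chen \cite{Chen1,Chen2}. Up to complementation, the infinite families of abelian difference sets known to us (see \cite{BJL}) have $m/N$ tending to $0$, $1/q$ or $(q-1)/(2q)$, where $q$ is a prime power. These limits form a nowhere dense set.

More sizes are available if the code structure is given up. Steiner ETFs \cite{FMT}, their constant-modulus Kirkman versions \cite{JMF}, and ETFs from group divisible designs \cite{FJ} have $N/m$ tending to an integer when the block size is fixed. Further complex ETFs were recently obtained from decompositions into triangular graphs \cite{Tk}. For general sizes in the Gerzon range, \cite{FJM} comes within a constant factor of (\ref{eq:welch}).

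In this paper we keep column replacement, linearity and the all-one word, and obtain equality in (\ref{eq:welch}) for a dense set of ratios $N/m$. The framework of \cite{MK} is changed in two respects. First, one row of the pattern matrix uses a shorter primary matrix. Second, the alphabet is a ring $\Z_h$ instead of a prime field. Some freedom in the alphabet is needed: binary linear codes attain (\ref{eq:welch}) only with limiting ratio $1$ or $2$ \cite{McG}.

Several ideas are borrowed. The passage from a partition of the characters to a difference set is the building-set principle of \cite{McF,DJ}. Joining Boolean functions with disjoint spectra is a standard device in cryptography \cite{PMJS}. Starting from an integer solution of a design problem, and completing designs by cyclotomy, are methods of Wilson \cite{W72,W75}. Our splitting and elimination steps are modelled on those of Keevash \cite{Keevash}; see also \cite{KSS} for subspace designs. The new ingredients are building blocks of every dyadic density, the proof that their spectra can be fitted together exactly, and the density of the admissible parameters.

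Section~\ref{sec:main} states and proves the results. Section~\ref{sec:comp} compares them with known families, and Section~\ref{sec:concl} concludes. Two number-theoretic arguments are placed in the appendices.

\section{Construction of Optimal Sensing Matrices}\label{sec:main}

We use the rule of \cite{AMM} over $\Z_h$. Let $\mathcal C\subseteq\Z_h^m$ be a linear code, that is, an additive subgroup, containing the all-one word. Put $\omega=\exp(2\pi\mathrm i/h)$. Choose one word $c$ from each coset of the constant words, and take $m^{-1/2}(\omega^{c_1},\dots,\omega^{c_m})^T$ as a column. The resulting \emph{sensing matrix of $\mathcal C$} has coherence
\begin{equation}\label{eq:rule}
\frac1m\max\Big\{\Big|\sum_{i=1}^m\omega^{c_i}\Big| : c\in\mathcal C\text{ nonconstant}\Big\}.
\end{equation}
In \emph{column replacement}, each entry of a pattern matrix names a column of a primary matrix and is replaced by that column.

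\begin{defi}
Let $a,b$ be odd positive integers with $a+b=2^e$. An integer $t\ge1$ is \emph{admissible} for $(a,b)$ if
\begin{equation}\label{eq:h}
h=\frac{2^t-1}{a}+\frac{2^t+1}{b}=\frac{2^{t+e}+a-b}{ab}
\end{equation}
is an integer. The pair $(a,b)$ is admissible if such a $t$ exists.
\end{defi}

Since $a$ and $b$ are coprime, the condition says that $a\mid 2^t-1$ and $b\mid 2^t+1$. For an admissible pair, the admissible $t$ thus form one residue class modulo the order $\tau$ of $2$ modulo $ab$. By (\ref{eq:h}), $h$ is even.

\begin{theorem}\label{thm:main}
Let $(a,b)$ be admissible, with $a+b=2^e$. For every sufficiently large admissible $t$, put
\[
m=2^t(hb-1),\qquad N=2^{t+e}h.
\]
\begin{enumerate}
\item[(i)] Column replacement, with one primary matrix for the first pattern row and another for all remaining rows, yields a linear code over $\Z_h$ that contains the all-one word and has an $m\times N$ sensing matrix $\mathbf\Phi$ with
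\[
\mu_{\mathbf\Phi}=\frac1{hb-1}=\sqrt{\frac{N-m}{m(N-1)}}.
\]
For fixed $(a,b)$, the code can be constructed deterministically in time polynomial in $N$.
\item[(ii)] For every abelian group $H$ of order $h$, the group $\Z_2^{t+e}\times H$ contains an $(N,m,m-4^t)$ difference set.
\end{enumerate}
\end{theorem}

As $t\to\infty$, the ratio $m/N$ tends to $b/2^e$. The next theorem, proved in Appendix B, shows that these limits are dense.

\begin{theorem}\label{thm:dense}
Let $0<\beta_1<\beta_2<1$. For every sufficiently large $e$ there is an admissible pair with $a+b=2^e$ and $\beta_1<b/2^e\le\beta_2$. Consequently, for every real $\rho\ge1$, Theorem~\ref{thm:main} gives a sequence of matrices attaining the Welch bound with $m\to\infty$ and $N/m\to\rho$.
\end{theorem}

The translates of a difference set form a symmetric design. Hence the ratios of block size to number of points in symmetric designs are also dense in $[0,1]$.

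All vector spaces below are finite and over $\F_2$. The dual of $W$ is $W^*$.

\subsection{Generating Codes That Meet the Welch Bound}

We first choose the rows of the primary matrices.

\begin{defi}
Let $e\ge0$ and $0\le b\le2^e$ be integers. A set $F\subseteq W^*$ has \emph{type $(e,b)$} and \emph{spectrum} $\Sigma\subseteq W\setminus\{0\}$ if there are signs $\varepsilon_s=\pm1$ such that
\begin{equation}\label{eq:type}
2^e\,1_F(x)=b+\sum_{s\in\Sigma}\varepsilon_s(-1)^{x(s)}\qquad(x\in W^*).
\end{equation}
\end{defi}

Orthogonality of characters gives
\begin{equation}\label{eq:sums}
|F|=\frac{b|W|}{2^e},\qquad
\Big|\sum_{x\in F}(-1)^{x(s)}\Big|=
\begin{cases}|W|/2^e,&s\in\Sigma,\\ 0,&s\notin\Sigma\cup\{0\}.\end{cases}
\end{equation}
Averaging the square of (\ref{eq:type}) gives $|\Sigma|=b(2^e-b)$. If $\varphi:W\to V$ is linear and injective, then (\ref{eq:type}) shows that $\{x\in V^*:x\circ\varphi\in F\}$ has the same type and has spectrum $\varphi(\Sigma)$.

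\begin{lemma}\label{lem:blocks}
Every type $(e,b)$ is realized by a set $F_{e,b}\subseteq W_{e,b}^*$, where $\dim W_{e,b}=2^e-1$.
\end{lemma}

\begin{proof}
For $e=0$, take the zero space, with $F$ empty if $b=0$ and a single point if $b=1$. For $e\ge1$, put $b_+=\lceil b/2\rceil$ and $b_-=\lfloor b/2\rfloor$. Let $F_\pm\subseteq W_\pm^*$ be separate copies of the sets of types $(e-1,b_\pm)$, with spectra $\Sigma_\pm$. Put
\[
W_{e,b}=\langle w\rangle\oplus W_+\oplus W_-.
\]
Let $F_{e,b}$ consist of the $x$ with $x(w)=0$ and $x|_{W_+}\in F_+$, together with the $x$ with $x(w)=1$ and $x|_{W_-}\in F_-$. Writing $\xi=(-1)^{x(w)}$, we have
\[
2^e1_{F_{e,b}}(x)=(1+\xi)\,2^{e-1}1_{F_+}(x|_{W_+})+(1-\xi)\,2^{e-1}1_{F_-}(x|_{W_-}).
\]
Expand the right side by (\ref{eq:type}). The constant term is $b$, and the coefficient of $\xi$ is $b_+-b_-\in\{0,1\}$. Each $s\in\Sigma_+\cup\Sigma_-$ contributes the characters of $s$ and $s+w$ with coefficients $\pm1$. All these characters are distinct.
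\end{proof}

Write $\Sigma_{e,b}$ for the spectrum just constructed. Fix an admissible pair $(a,b)$, and put
\[
W=W_{e,b},\qquad \Sigma=\Sigma_{e,b},\qquad \sigma=|\Sigma|=ab,\qquad \Sigma'=\Sigma_{e,b-1}.
\]
A \emph{tile} is the image of $\Sigma$ under an injective linear map defined on $W$. A \emph{special tile} is the image of $\Sigma'$ under an injective linear map defined on $W_{e,b-1}$. A set is \emph{tiled} if it is a disjoint union of (non-special) tiles. Since $|\Sigma'|=(a+1)(b-1)$, equation (\ref{eq:h}) can be written as
\begin{equation}\label{eq:count}
2^{t+e}-1=|\Sigma'|+(h-1)\sigma .
\end{equation}
The main task is to turn this count into a partition.

\begin{theorem}\label{thm:partition}
For every sufficiently large admissible $t$, the set $\F_2^{t+e}\setminus\{0\}$ is the disjoint union of one special tile and $h-1$ tiles. For fixed $(a,b)$, the maps defining them can be found in time polynomial in $2^t$.
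\end{theorem}

This is proved in Sections~\ref{sec:pattern} and~\ref{sec:resize}. We first deduce the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V=\F_2^{t+e}$. Index the parts of the partition as $S_g$, $g\in\Z_h$, with $S_0$ special. Choose $F_0,F_1\subseteq V^*$ of types $(e,b-1)$ and $(e,b)$, with spectra $S_0$ and $S_1$. Any two injections $W\to V$ differ by an automorphism of $V$. Hence for each $g\ne0$ there is $T_g\in GL(V)$ with $T_gS_g=S_1$. Let $T_0$ be the identity.

For $i=0,1$, the primary matrix $\mathbf A_i$ has rows indexed by $x\in F_i$, columns indexed by $(s,\gamma)\in V\times\Z_h$, and entries
\[
\tfrac h2\,x(s)+\gamma\in\Z_h.
\]
The pattern matrix has rows indexed by $g\in\Z_h$, columns indexed by $(s,\eta,\gamma)\in V\times\Z_h\times\Z_h$, and entries $(T_gs,\eta g+\gamma)$. Apply column replacement with $\mathbf A_0$ in row $0$ and $\mathbf A_1$ in the other rows.

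Put $D_0=F_0$ and $D_g=\{x\circ T_g:x\in F_1\}$ for $g\ne0$. Then $D_g$ has spectrum $S_g$, and the resulting columns are
\[
c_{g,x}=\tfrac h2\,x(s)+\eta g+\gamma\qquad(g\in\Z_h,\ x\in D_g).
\]
They depend additively on $(s,\eta,\gamma)$, so they form a linear code. The choice $(0,0,1)$ gives the all-one word. By (\ref{eq:sums}), $|D_0|=2^t(b-1)$ and $|D_g|=2^tb$ for $g\ne0$, so the length is $m$. Moreover,
\begin{equation}\label{eq:char}
\sum_{g,x}\omega^{c_{g,x}}=\omega^\gamma\sum_{g\in\Z_h}\omega^{\eta g}\sum_{x\in D_g}(-1)^{x(s)}.
\end{equation}
There are two cases with $(s,\eta)\ne(0,0)$.
\begin{enumerate}
\item If $s\ne0$, then $s$ lies in exactly one $S_g$. Exactly one inner sum is nonzero, and it has modulus $2^t$.
\item If $s=0$ and $\eta\ne0$, then (\ref{eq:char}) equals $\omega^\gamma\big(2^tb\sum_g\omega^{\eta g}-2^t\big)=-2^t\omega^\gamma$.
\end{enumerate}
In both cases the modulus is $2^t<m$, so the word is nonconstant. The sensing matrix therefore has $|V|h=N$ columns, and (\ref{eq:rule}) gives coherence $2^t/m=1/(hb-1)$. From $a+b=2^e$ and (\ref{eq:h}),
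\[
N-m=2^t(ha+1),\qquad N-1=(ha+1)(hb-1).
\]
Thus the right side of (\ref{eq:welch}) is also $1/(hb-1)$. The running time follows from Theorem~\ref{thm:partition}.

For (ii), index the sets $D_g$ by $H$, with $D_0$ at the identity, and put $D=\bigcup_gD_g\times\{g\}\subseteq V^*\times H$. The same two cases show that every nontrivial character sum over $D$ has modulus $2^t$. By Fourier inversion, each nonzero element occurs $\lambda=(m^2-4^t)/N$ times as a difference, and zero occurs $\lambda+4^t$ times. The latter number is $m$.
\end{proof}

\subsection{Generating the Pattern Matrix}\label{sec:pattern}

We solve the partition problem first with integer coefficients, and then remove the negative coefficients by enlarging the space.

Let $\Z[U]$ be the group ring of a space $U$. It has basis $[u]$, $u\in U$, with $[u][u']=[u+u']$ and $[0]=1$. For a subset $S$, put $[S]=\sum_{s\in S}[s]$. A linear map $\varphi$, injective or not, induces a homomorphism of group rings, and $\varphi[S]=\sum_{s\in S}[\varphi(s)]$.

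\begin{lemma}\label{lem:integral}
Let $\dim U=t+e\ge2^e-1$ with $t$ admissible. Let $S_0\subseteq U$ be a special tile, and put $A=U\setminus(\{0\}\cup S_0)$. Then $[A]$ is an integer combination of elements $\varphi[\Sigma]$, with $\varphi:W\to U$ linear.
\end{lemma}

\begin{proof}
Let $I$ and $J$ be the additive spans in $\Z[U]$ of the elements $[u]-1$ and $[u]+1$, respectively. They are ideals: $I$ consists of the elements with coefficient sum zero, and $J$ of those with even coefficient sum. A product of subgroups will mean the additive span of the products of their elements.

For any type $(f,c)$, put $\Delta_{f,c}=[\Sigma_{f,c}]-|\Sigma_{f,c}|$. Let $\Lambda_{f,c}$ be the additive span of the images of $\Delta_{f,c}$ under all linear maps $W_{f,c}\to U$. Suppose $f\ge1$, and let $\delta\in\{0,1\}$ be the parity of $c$. The construction in Lemma~\ref{lem:blocks} gives
\[
[\Sigma_{f,c}]=\delta[w]+([w]+1)([\Sigma_+]+[\Sigma_-]).
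\]
Subtracting the coefficient sum, and writing $\Delta_\pm=[\Sigma_\pm]-|\Sigma_\pm|$, we get
\[
\Delta_{f,c}=\nu_{f,c}([w]-1)+([w]+1)(\Delta_++\Delta_-),\qquad
\nu_{f,c}=\frac{c(2^f-c)+\delta}{2}.
\]
A linear map can be chosen independently on $\langle w\rangle$, $W_+$ and $W_-$, and the zero map on $W_\pm$ sends $\Delta_\pm$ to zero. Hence
\begin{equation}\label{eq:lattice}
\Lambda_{f,c}=\nu_{f,c}I+J\Lambda_{f-1,\lceil c/2\rceil}+J\Lambda_{f-1,\lfloor c/2\rfloor}.
\end{equation}
We have $\nu_{1,1}=1$, and if $c$ is odd then one of $\lceil c/2\rceil$ and $\lfloor c/2\rfloor$ is odd. Induction gives
\begin{equation}\label{eq:power}
J^{e-1}I\subseteq\Lambda_{e,b}.
\end{equation}

We claim that $\Lambda_{e,b-1}\subseteq\Lambda_{e,b}$. Both halves of $b-1$ equal $\lfloor b/2\rfloor$, so by (\ref{eq:lattice}) it suffices to show $\nu_{e,b-1}I\subseteq\Lambda_{e,b}$. Since $2\in J$, the group $\Lambda_{e,b}$ contains $2^{e-1}I$ as well as $\nu_{e,b}I$. It is thus enough to check that
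\begin{equation}\label{eq:gcd}
\gcd(\nu_{e,b},2^{e-1})\ \text{ divides }\ \nu_{e,b-1}=\frac{a+1}{2}\,(b-1).
\end{equation}
Now $\nu_{e,b}\equiv-(b-1)\frac{b+1}{2}\pmod{2^{e-1}}$. If $b\equiv1\pmod4$, then $(b+1)/2$ is odd, so the gcd divides $b-1$ and (\ref{eq:gcd}) holds.

Suppose $b\equiv3\pmod4$. Then $-1$ is not a square modulo $b$, so $t$ is odd. Hence $-2\equiv2^{t+1}$ is a square modulo $b$, and $2\equiv2^{t+1}$ is a square modulo $a$. The Jacobi symbols give $b\equiv3$ and $a\equiv\pm1\pmod8$. Thus $8\nmid a+b$, which forces $(a,b)=(1,3)$. In that case both numbers in (\ref{eq:gcd}) equal $2$. This proves the claim.

For a basis $u_1,\dots,u_{t+e}$ of $U$ we have $[U]=\prod_i([u_i]+1)$. Replacing the factors by $2$ one at a time shows that $[U]-|U|\in J^{t+e-1}I$, which lies in $\Lambda_{e,b}$ by (\ref{eq:power}). By (\ref{eq:count}),
\[
[A]=([U]-|U|)-([S_0]-|S_0|)+(h-1)\sigma\in\Lambda_{e,b}+\sigma\Z .
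\]
The constant $\sigma$ is the image of $[\Sigma]$ under the zero map, so every element of $\Lambda_{e,b}+\sigma\Z$ has the required form.
\end{proof}

\begin{lemma}\label{lem:absorb}
For $U$ and $A$ as in Lemma~\ref{lem:integral}, there are a space $U'\supseteq U$ and a set $Z\subseteq U'\setminus U$ such that both $Z$ and $A\cup Z$ are tiled.
\end{lemma}

\begin{proof}
Write $[A]$ as a sum of terms $\pm\varphi[\Sigma]$, with repetitions allowed. Fix $s_0\in\Sigma$ and $\ell\in W^*$ with $\ell(s_0)=1$. Let $\pi:W\to\overline W=W/\langle s_0\rangle$ be the quotient map. Then $\pi(s)\ne0$ for $s\in\Sigma\setminus\{s_0\}$.

For a linear map $\theta$ on $W\otimes W$ and $s\in\Sigma$, define the \emph{row} $R_s(w)=\theta(s\otimes w)$ and the \emph{column} $C_s(w)=\theta(w\otimes s)$. Summing over the grid of tensors $s\otimes s'$ in two ways gives
\begin{equation}\label{eq:grid}
\sum_{s\in\Sigma}R_s[\Sigma]=\sum_{s\in\Sigma}C_s[\Sigma].
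\end{equation}
Over $\F_2$, these $\sigma^2$ tensors are distinct. We use (\ref{eq:grid}) in two operations. Each application adds its own new direct summand to the ambient space; this summand is the second coordinate below.

\emph{Splitting.} For a term with map $\varphi$, take
\[
\theta(w\otimes w')=\big(\ell(w)\varphi(w'),\ \pi(w)\otimes w'\big).
\]
Then $R_{s_0}=\varphi$, so
\[
\varphi[\Sigma]=\sum_{s}C_s[\Sigma]-\sum_{s\ne s_0}R_s[\Sigma].
\]
Call $C_s(s_0)=\varphi(s)$ the \emph{foot} of $C_s$. All other points of these rows and columns have a nonzero coordinate in the new summand. The rows $R_s$ with $s\ne s_0$ are injective. A column has kernel contained in $\langle s_0\rangle$, so it is injective if its foot is nonzero.

\emph{Elimination.} Let $\varphi_+$ and $\varphi_-$ be columns produced by splitting, occurring with signs $+$ and $-$ and having the same foot $u$. Take
\[
\theta(w\otimes w')=\big(\ell(w)\varphi_+(w')+\ell(w')\varphi_-(w)+\ell(w)\ell(w')u,\ \pi(w)\otimes\pi(w')\big).
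\]
Then $R_{s_0}=\varphi_+$ and $C_{s_0}=\varphi_-$, so
\begin{equation}\label{eq:elim}
\varphi_+[\Sigma]-\varphi_-[\Sigma]=\sum_{s\ne s_0}C_s[\Sigma]-\sum_{s\ne s_0}R_s[\Sigma].
\end{equation}
Every map on the right is injective. Indeed, its kernel lies in $\langle s_0\rangle$, while $C_s(s_0)=\varphi_+(s)\ne0$ and $R_s(s_0)=\varphi_-(s)\ne0$.

A \emph{round} begins by splitting every term. The signed number of columns with foot $u$ is then the coefficient of $[u]$ in $[A]$. We can therefore pair columns with equal feet and opposite signs, leaving exactly one positive column for each $u\in A$. The round ends by eliminating all the pairs. Since $0\notin A$, all maps are injective after one round.

Let $E\supseteq U$ be the ambient space after one round, and perform a second round. We check that every $\theta$ in this round is injective.

In a splitting, $\ker\theta\subseteq s_0\otimes W$, and on this subspace $\theta$ is given by the injective map $\varphi$. In an elimination, an element of $\ker\theta$ has the form $s_0\otimes w'+w\otimes s_0$ with $\varphi_+(w')=\varphi_-(w)$. The two columns have opposite signs, so they come from different splittings. Comparing coordinates in the two corresponding summands gives $\pi(w)=\pi(w')=0$. Their common foot is nonzero, so $w=w'\in\{0,s_0\}$, and the tensor is zero.

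Call $\theta(s\otimes s')$ a \emph{new point} if $\theta$ is a second-round splitting and $s\ne s_0$, or if $\theta$ is a second-round elimination and $s,s'\ne s_0$. A new point has a nonzero coordinate in the summand of its own operation, and zero coordinates in all summands added later. Together with the injectivity of $\theta$, this shows that the new points are distinct and lie outside $E$.

Each new point, when created, lies in exactly one positive and one negative tile. In (\ref{eq:elim}), the points $\varphi_+(s)$ with $s\ne s_0$ remain covered once positively, and the points $\varphi_-(s)$ with $s\ne s_0$ remain covered once negatively. At the end, the only points of $E$ in any tile are the feet of the unpaired positive columns. These are the points of $A$, each occurring once.

Let $Z$ be the set of new points. The negative tiles partition $Z$, and the positive tiles partition $A\cup Z$.
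\end{proof}

To tile the rest of a larger space, we use the following form of Wilson's cyclotomic method. It is proved in Appendix A.

\begin{lemma}\label{lem:cyc}
Let $Y$ be a space, let $r$ be an odd positive integer, and let $c:Y\setminus\{0\}\to\Z_r$ be any colouring. Let $q=2^d$ be sufficiently large with $r\mid q-1$, let $\zeta$ generate $\F_q^\times$, and put $K=\langle\zeta^r\rangle$. Then there is an $\F_2$-linear map $\kappa:Y\to\F_q$ with $\kappa(y)\in\zeta^{c(y)}K$ for all $y\ne0$. In particular, $\kappa$ is injective.
\end{lemma}

\begin{lemma}\label{lem:base}
The partition in Theorem~\ref{thm:partition} exists for infinitely many admissible $t$.
\end{lemma}

\begin{proof}
Take $U,S_0,A,U',Z$ as above, and write $U'=U\oplus Y_0$. Let the tiles partitioning $Z$ be given by maps $(\alpha_i,\psi_i):W\to U\oplus Y_0$.

We first extend the list of maps $\alpha_i:W\to U$ so that
\begin{equation}\label{eq:uniform}
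\sum_i\alpha_i[\Sigma]=r[U],\qquad r\text{ odd},\quad \sigma\mid r,\quad r\ge|Z|.
\end{equation}
Identify $U$ with a finite field. For any linear $\alpha$, the sum $\sum_{v\in U\setminus\{0\}}(v\alpha)[\Sigma]$ has the same coefficient at all nonzero points. For each original $i$, list every $v\alpha_i$ with $v\ne0$ exactly $2\sigma$ times. This list contains the original one, and its sum is $r_1[U\setminus\{0\}]+r_0[0]$, where $2\sigma$ divides $r_0$ and $r_1$.

Since $\dim U\ge\dim W$, there is an injective $\alpha:W\to U$. Its nonzero multiples have sum $\sigma[U\setminus\{0\}]$. Add them $k$ times, where $k$ is odd and $r=r_1+k\sigma\ge\max(r_0,|Z|)$. Finally, add $(r-r_0)/\sigma$ zero maps. As $\sigma$ is odd, (\ref{eq:uniform}) follows.

For each added map $\alpha_i$, adjoin a separate copy of $W$ to $Y_0$ as a direct summand, and let $\psi_i$ be its inclusion. Call the enlarged space $Y$. The maps $(\alpha_i,\psi_i)$ now give disjoint tiles in $U\times(Y\setminus\{0\})$. By (\ref{eq:uniform}), their union has exactly $r$ points $(u,y)$ above each $u\in U$.

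Give different colours in $\Z_r$ to all the distinct vectors $y$ occurring in $Z$. This is possible because $r\ge|Z|$. A vector $y$ occurring in an added tile belongs to only one point of the union. We can thus colour these vectors so that the $r$ points above each $u$ receive all $r$ colours. Colour the other nonzero vectors of $Y$ arbitrarily, and apply Lemma~\ref{lem:cyc}. The injective maps
\[
w\longmapsto\big(\alpha_i(w),\ v\,\kappa(\psi_i(w))\big),\qquad v\in K,
\]
over all $i$, give a tiling of $U\times\F_q^\times$.

Identify $U'$ with its image under $(u,y)\mapsto(u,\kappa(y))$. The original indices $i$, with $v=1$, give the tiles of $Z$. Replace these by the tiles of $A\cup Z$. The result is a tiling of $(U\oplus\F_q)\setminus(\{0\}\cup S_0)$.

Since $r$ is odd, infinitely many $q=2^d$ are available. For each of them $ab\mid2^d-1$, so $t+d$ is admissible. The number of tiles is given by (\ref{eq:count}).
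\end{proof}

\subsection{Matrix Resizing}\label{sec:resize}

It remains to pass from infinitely many sizes to all large admissible sizes. We use a standard partition into subspaces \cite{Beu}.

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Apply Lemma~\ref{lem:cyc} with $Y=W$, $r=\sigma$, and a colouring that is bijective on $\Sigma$. The tiles $v\kappa(\Sigma)$, $v\in K$, partition $\F_q^\times$. Thus $\F_2^d\setminus\{0\}$ is tiled for every sufficiently large multiple $d$ of $\tau$.

Fix such a $d$, and suppose that a space $V$ of dimension $j\ge d$ has the required partition. Identify $V$ with $\F_{2^j}$, and choose a $d$-dimensional subspace $L\subseteq V$. The complement of $V\times\{0\}$ in $V\times L$ is the disjoint union of the sets
\[
\{(vy,y):y\in L\setminus\{0\}\},\qquad v\in V.
\]
Each of these is an injective linear image of $L\setminus\{0\}$, so it is tiled. Hence the partition also exists in dimension $j+d$.

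Choose $d_0$ so that both $d_0$ and $d_0+\tau$ can serve as $d$. By Lemma~\ref{lem:base}, there is a partition in some dimension $j_0\ge d_0+\tau$ with $j_0-e$ admissible. Every large multiple of $\tau$ is a nonnegative integer combination of $d_0$ and $d_0+\tau$. We therefore reach every large admissible $t$.

For fixed $(a,b)$, the partitions in dimensions $j_0$, $d_0$ and $d_0+\tau$ are fixed finite objects. The remaining $O(t)$ steps use only arithmetic in fields with at most $2^{t+e}$ elements. This gives the stated running time.
\end{proof}

\subsection{Case Study}

\begin{example}
Let $(a,b)=(11,5)$, so $e=4$. The orders of $2$ modulo $11$ and $5$ are $10$ and $4$, so $t$ is admissible exactly when $t\equiv10\pmod{20}$. For all large such $t$, we obtain a matrix with
\[
m=\frac{2^t(2^{t+4}-5)}{11},\qquad N=\frac{2^{t+4}(2^{t+4}+6)}{55},\qquad \mu_{\mathbf\Phi}=\frac{11}{2^{t+4}-5}.
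\]
No matrix of this size has smaller coherence, and $N/m\to16/5$.
\end{example}

\begin{example}
Let $(a,b)=(3,13)$. Now $t$ is admissible exactly when $t\equiv6\pmod{12}$. For all large such $t$, we obtain an optimal matrix with
\[
m=\frac{2^t(2^{t+4}-13)}{3},\qquad N=\frac{2^{t+4}(2^{t+4}-10)}{39},\qquad \mu_{\mathbf\Phi}=\frac{3}{2^{t+4}-13}.
\]
The complement of a difference set is again a difference set. The other $N-m$ rows of the character table therefore give an optimal matrix with limiting ratio $16/3$.
\end{example}

\section{Comparison with Existing Matrices}\label{sec:comp}

Since the coherence is known exactly, we compare parameters instead of running simulations. The $p^2\times p^3$ matrix of \cite{MK} has coherence $1/p$, whereas the Welch bound for that size is $(p^2+p+1)^{-1/2}$. Every matrix in Theorem~\ref{thm:main} attains the bound.

The first three rows of Table~\ref{tab} recover, for large $t$, known parameters in characteristic two. The limiting ratios in the other rows do not occur among the difference set families recalled in the introduction. By Theorem~\ref{thm:dense}, every open subinterval of $(1,\infty)$ contains infinitely many further limiting ratios.

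\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
$(a,b)$ & Admissible $t$ & $\lim N/m$ & Parameters\\
\hline
$(2^e-1,1)$ & $0\bmod e$ & $2^e$ & McFarland\\
$(1,3)$ & $1\bmod2$ & $4/3$ & Davis--Jedwab (complement)\\
$(2^f-1,2^f+1)$ & $f\bmod2f$ & $2^{f+1}/(2^f+1)$ & Chen (complement)\\
$(11,5)$ & $10\bmod20$ & $16/5$ & new\\
$(3,13)$ & $6\bmod12$ & $16/13$ & new\\
$(27,5)$ & $18\bmod36$ & $32/5$ & new\\
$(23,9)$ & $33\bmod66$ & $32/9$ & new\\
$(19,13)$ & $18\bmod36$ & $32/13$ & new\\
\hline
\end{tabular}
\caption{Some admissible pairs.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}

Column replacement was shown to produce linear codes over $\Z_h$, containing the all-one word, whose sensing matrices attain the Welch bound for a dense set of compression ratios. For each pair of odd positive integers summing to a power of two, integrality of $h$ is sufficient once $t$ is large. The same construction gives abelian difference sets and symmetric designs with every limiting density.

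The threshold on $t$ supplied by the proof is very large, and we make no claim about small admissible $t$. For example, $(a,b,t)=(3,13,6)$ would give a $(26624,5056,960)$ difference set after complementation. Its existence is not decided here.

\section*{APPENDIX A}

We prove Lemma~\ref{lem:cyc} using Weil's bound \cite[Theorem 5.41]{LN}. Let $\chi$ be a multiplicative character of $\F_q$ of order $r>1$. If a monic polynomial $P$ of positive degree has $k$ distinct roots and is not an $r$th power, then
\[
\Big|\sum_{\xi\in\F_q}\chi(P(\xi))\Big|\le(k-1)\sqrt q .
\]

For $r=1$, any linear injection will do. Let $r>1$, and define $\kappa$ one basis vector at a time. Suppose it has the required property on a subspace $Y_1$ with $n$ elements, and let $y_0\notin Y_1$. We need a value $\xi=\kappa(y_0)$ such that
\[
\xi+\kappa(y)\in\zeta^{c(y_0+y)}K\qquad\text{for all }y\in Y_1.
\]
The number of such $\xi$ is
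\[
r^{-n}\sum_{\xi\notin\kappa(Y_1)}\ \prod_{y\in Y_1}\ \sum_{i=0}^{r-1}\chi^i\Big((\xi+\kappa(y))\,\zeta^{-c(y_0+y)}\Big).
\]
Expand the product. The term with all exponents zero has sum $q-n$. The elements $\kappa(y)$ are distinct, so Weil's bound applies to each of the other $r^n-1$ terms. Each has sum of modulus at most $(n-1)\sqrt q+n$, allowing for the excluded values of $\xi$. The count is therefore at least
\[
r^{-n}(q-n)-(n-1)\sqrt q-n .
\]
This is positive for all $n\le|Y|$ once $q$ is large in terms of $r$ and $|Y|$. \qed

\section*{APPENDIX B}

We prove Theorem~\ref{thm:dense} from two classical results.
\begin{enumerate}
\item \emph{Gauss's criterion} \cite[Theorem 4.23]{Cox}. If an odd prime is written as $x^2+y^2$ with $y$ even, then $2$ is a fourth power modulo that prime if and only if $8\mid y$.
\item \emph{The Siegel--Walfisz theorem for $\Z[\mathrm i]$} \cite{Mitsui,Goldstein}. Fix $B>0$. Uniformly for positive integers $M\le(\log X)^B$, each invertible residue class modulo $M$ contains
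\[
\frac{(4+o(1))\,X}{|(\Z[\mathrm i]/M)^\times|\,\log X}
\]
prime elements of norm at most $X$, as $X\to\infty$.
\end{enumerate}

Let $e$ be large and $X=2^e$. Let $M$ be the power of two with $e^3\le M<2e^3$. Then $M\mid X$, and $\Z[\mathrm i]$ has $M^2/2$ invertible classes modulo $M$.

\emph{Candidates for $b$.} Consider the classes $x+y\mathrm i$ with $y\equiv4\pmod8$ and $x^2+y^2\equiv1\pmod M$. There are $M/8$ choices of $y$. For each there are four choices of $x$, since $1-y^2\equiv1\pmod8$. These $M/2$ invertible classes contain
\[
\big(4(\beta_2-\beta_1)+o(1)\big)\frac{X}{M\log X}
\]
prime elements with norm in $(\beta_1X,\beta_2X]$. Both coordinates of such an element are nonzero, so its norm is a rational prime. Each rational prime is the norm of at most eight elements.

Hence, for some $c_0>0$ independent of $e$, at least $c_0X/(Me)$ primes $b\in(\beta_1X,\beta_2X]$ satisfy $b\equiv1\pmod M$ and do not have $2$ as a fourth power. For each such $b$, the order $o_b$ of $2$ modulo $b$ is divisible by $M/2$.

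\emph{Discarding candidates.} Put $a=X-b$, so $a\equiv-1\pmod M$. Discard $b$ if $a$ has a prime factor congruent to $1$ modulo $M/2$. In that case
\[
a=\Big(\frac{iM}{2}+1\Big)\Big(\frac{jM}{2}-1\Big)\ge\frac{ijM^2}{8}
\]
for some integers $i,j\ge1$. There are at most $(8X/M^2)(1+\log X)=O(Xe/M^2)$ pairs with $ij\le8X/M^2$. Since $M\ge e^3$, this is $o(X/(Me))$. Some candidate therefore remains.

\emph{Admissibility.} For a remaining $b$, let $o_a$ be the order of $2$ modulo the odd number $a$. No prime factor of $a$ is $1$ modulo $M/2$, so the largest power of two dividing $o_a$ is at most $M/4$. It therefore divides $o_b/2$. Let $t$ be the product of $o_b/2$ and the odd part of $o_a$. Then $2^t\equiv1\pmod a$. Since $b$ is prime and $t$ is an odd multiple of $o_b/2$, we also have $2^t\equiv-1\pmod b$. Thus $(a,b)$ is admissible.

Finally, given $\rho\ge1$, choose admissible pairs with $b/2^e\to1/\rho$, and take $t$ sufficiently large for each pair. Theorem~\ref{thm:main} then gives $m\to\infty$ and $N/m\to\rho$. \qed

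\end{document}
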